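# Striped Sketches: Time Zones Give Asymptotically Optimal Memory for Sliding-Window Reconciliation of Long Items under Token-Bucket Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two hosts observe nearly the same stream, and each keeps a sketch. From the two sketches alone, we want to list the items on which the hosts disagree in the current sliding window. For two fixed sets, $n$ differences cost about $n$ items of memory. We ask what they cost when the window slides.

Let the window consist of the ticks of age at most $N$. Suppose that any $jP$ consecutive ticks contain at most $\beta(j)$ differences, where $\beta$ is concave with integer increments of at least $\rho\ge1$. Put
$$\Phi=\min_{j\ge1}\frac1j\Big(\frac NP\,\beta(j)+\sum_{i=1}^j\beta(i)\Big).$$
We build a sketch with $(1+o(1))\Phi$ items of memory, using the time zones of the Sliding sketch framework. We prove that every sketch, linear or not, needs $(1-1/\rho-o(1))\Phi$ items. For token buckets, $\beta(j)=\sigma+\rho j$, we remove the term $1/\rho$, so the bounds match. With $P=1$ this optimum is $\Phi=\sigma+\rho N+\sqrt{2\sigma\rho N}+O(\rho)$.

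The asymptotics assume that the failure probability $\varepsilon$ tends to zero and that items are much longer than $\log(2P\Phi/\varepsilon)$ bits. The hosts share a clock and random bits, and the streams do not depend on those bits.

## KEYWORDS

data stream, sliding window, sketch, set reconciliation, lower bound

## 1 INTRODUCTION

### 1.1 Background and Motivations

Distributed applications often compare streams. Two switches want to know which packets were lost between them, and two replicas want to know which transactions only one of them received. The streams are large but differ little, and usually only the recent differences matter.

A sliding window makes this task harder. Neither host knows which of its items are the differences, so each must mix all its items into a small sketch. It cannot subtract an item on expiry, because it no longer has that item. Meanwhile, expired differences use up decoding capacity. Erasing promptly requires many short epochs, each with room for a burst. Erasing late leaves many expired differences in memory.

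The Sliding sketch framework [1] erases by *time zones*. Each bucket divides time into epochs called *Days*, and different buckets begin their Days at different moments. That work evaluates the idea against earlier algorithms. We ask a stronger question:

> Is there a task for which time zones are the best possible way to forget, among all algorithms? If so, how long should a Day be?

Listing differences is such a task, and the best Day length has a simple formula.

### 1.2 Prior Art and Its Limitations

For fixed sets of long items, $n$ differences can be listed from about $n$ items of memory, and this is optimal [2, 3]. The usual way to handle a running stream is to keep one such sketch per batch of time, as in LossRadar [4].

Suppose that any $a$ consecutive ticks contain at most $\sigma+\rho a$ differences. Batches of equal length then need a total capacity of at least $\sigma+\rho N+2\sqrt{\sigma\rho N}$ (Section 6). The fixed-set lower bound is only about $\sigma+\rho N$. These can differ by a factor of two. To our knowledge, no earlier result improves either side. We show that neither is the true answer.

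### 1.3 Our Proposed Solution

The *Striped sketch* has $k$ segments in $k$ evenly spaced time zones. It departs from [1] in two ways.

First, each segment stores a different $1/k$ of every item, called a *stripe*. A burst therefore loads all zones equally.

Second, the sketch of a Day grows with the number of differences that the Day may have seen so far. Cells opened late miss the early items, but we show that decoding still succeeds.

The memory of one segment rises and falls over time. Time zones turn its peak into its average, and the average for the best Day length is $\Phi$.

The lower bound is the main part of the paper. We measure two quantities for an arbitrary sketch. One is the information it holds about items of age at least $N$. The other is the rate at which it discards this information. A high rate costs memory throughout the window, because the information has to be carried for $N$ ticks first. A low rate forces expired differences to linger. We show that these two costs add up to essentially $\Phi$.

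### 1.4 Key Contribution

Let items have $L$ bits. Under the asymptotic assumptions of the abstract, we prove the following.

1) For every concave budget, the Striped sketch uses $(1+o(1))\Phi L$ bits (Theorems 1 and 2).

2) For every token-bucket budget, every sketch needs $(1-o(1))\Phi L$ bits (Theorem 3). In particular, allowing $n$ differences per window costs almost $2n$ items of memory when $N$ is large.

3) For every concave budget, every sketch needs $(1-1/\rho-o(1))\Phi L$ bits (Theorem 4). This matches the upper bound as the long-run allowance $\rho$ per period grows.

## 2 RELATED WORK

### 2.1 Sketches for Set Reconciliation

The classical constructions use characteristic polynomials [2], BCH syndromes [3] and invertible Bloom lookup tables [5]. PBS [6] combines hash partitioning with syndromes, and we borrow both devices. Recent work improves the time and redundancy of reconciliation [7, 8, 9]. These papers treat sets whose elements do not expire on their own. Like [8], we count memory in items as the item length grows.

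### 2.2 Forgetting in Sliding Windows and Codes

Days and time zones come from [1]. Naor and Yogev [10] prove a lower bound for sliding Bloom filters by trading stale items against information about arrival order. Our argument balances a similar pair of costs, for a different problem and by a different method.

Streaming erasure codes [11] also face losses that are bounded in every window. Their cost is the transmission rate, and their decoder collects parity over time. Our decoder sees only the current memory. Staircase matrices like ours are familiar from convolutional codes [12].

Charles, Yap and Rozell [13] recover sparse inputs from the state of a linear recurrent network. They treat old inputs as interference and bound the recovery error.

Our budgets are the arrival curves of network calculus [14]. The use of entropy as a rank function goes back to Fujishige [15].

## 3 PROBLEM DEFINITION

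### 3.1 Definitions of Streams and Budgets

**Definition 1. *Streams.*** At each tick $t=1,2,\dots$, Alice and Bob each receive a finite set of $L$-bit items. A *difference* is a pair $(x,t)$ such that exactly one of them receives $x$ at tick $t$. The *window* at time $T$ consists of the ticks $T-N,\dots,T$, where $N\ge1$.

**Definition 2. *Budget.*** A *concave budget* consists of an integer period $P\ge1$ and a function $\beta$ with $\beta(0)=0$ whose increments $\beta(j+1)-\beta(j)$ are nonincreasing positive integers. We write $\rho$ for the smallest increment. The streams *obey* the budget if, for every $j$, any $jP$ consecutive ticks contain at most $\beta(j)$ differences. A *token bucket* is a budget with $\beta(j)=\sigma+\rho j$ for all $j\ge1$, where $\sigma\ge0$.

### 3.2 Definition of the Task

**Definition 3. *Sliding reconciliation sketch.*** Each host has at most $2^M$ states at each time. It computes its next state from its current state, its new items, the time and a shared random string $Z$. A referee sees $T$, $Z$ and both states at time $T$. It must list the differences in the window and say which host received each. For every fixed pair of streams obeying the budget and every $T$, it may fail with probability at most $\varepsilon\in(0,1)$.

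The clock and $Z$ are not charged to memory, and $Z$ contains all the randomness used. The streams have unbounded length.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $L$, $M$ | Item length and memory, in bits |
| $\nu$ | $N/P$ |
| $\alpha(a)$ | $\beta(\lceil a/P\rceil)$, the budget for $a$ ticks |
| $\Phi$ | $\min_{j\ge1}\big(\nu\beta(j)+\sum_{i=1}^j\beta(i)\big)/j$ |
| $k$, $W$ | Number of time zones and length of a Day |

The minimum defining $\Phi$ is attained because $\beta(j)\ge j$.

## 4 STRIPED SKETCHES

Fix an integer $k\ge1$ and a minimizer $j$ in the definition of $\Phi$. Set
$$W=jP,\qquad \Delta=\beta(j),\qquad \lambda=\lceil\log_2(16kP\Phi^2/\varepsilon)\rceil,\qquad w=\max\{1,\lfloor\Delta/(3k^2\lambda)\rfloor\}.$$
For $1\le a\le W$, put
$$\operatorname{cap}(a)=\Big\lfloor\frac{\alpha(a)+\Delta/k}{w}\Big\rfloor,\qquad K=\operatorname{cap}(W).$$

Let $\mathbb F=\mathrm{GF}(2^\lambda)$, and let $q$ be a prime with $W2^\lambda<q\le2W2^\lambda$. Two independent, fully random hash functions give each pair $(x,t)$ a *bucket* in $\{1,\dots,w\}$ and a *label* in $\mathbb F$. After padding, an item $x$ is cut into stripes $x^{(0)},\dots,x^{(k-1)}\in\mathbb F^\ell$, where $\ell=\lceil L/(k\lambda)\rceil$.

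**Data Structure.** There are $k$ segments with $w$ buckets each. The Days of segment $l\in\{0,\dots,k-1\}$ are the intervals $(s,s+W]$ with $s\equiv\lfloor lW/k\rfloor\pmod W$. Ticks before the first are empty. At time $T$ such a Day has *age* $a=T-s$, and it is *live* if $1\le a\le W+N$. The live Days are exactly those that meet the window.

Each bucket has one *field* per live Day. A field consists of:

- a *locator* of $2K$ residues modulo $q$;
- $\operatorname{cap}(\min(a,W))$ *cells*, each holding a vector in $\mathbb F^\ell$.

**Scanning Operation.** At the start of a tick, delete the fields of Days that are no longer live. Create all newly required fields and cells, filled with zeros.

**Update Operation.** Let $x$ arrive at tick $t$ with label $z$. In each segment $l$, go to the item's bucket and to the field of the current Day. Let $a$ be the age of that Day. Encode $(a,z)$ as a *tag* $\tau\in\{1,\dots,W2^\lambda\}$. Then:

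- add $\tau^i$ to locator entry $i$, for $0\le i<2K$;
- add $z^i x^{(l)}$ to cell $i$, for $1\le i\le\operatorname{cap}(a)$.

**Query Operation.** Subtract Bob's sketch from Alice's, so that common items cancel. In each field, recover the tags and signs of the differences from the locator. Then solve the linear equations in the cells for their stripes. Join the stripes that have the same tick, bucket and label, and report the items in the window.

**Example 1.** Let $P=\rho=1$, $\sigma=200$ and $N=100$. Then $W=200$. Ignoring the slack $\Delta/k$, a Day starts with 201 cells, grows to 400, and is kept for 100 more ticks. One segment holds between 301 and 700 cells, depending on its local time. The average over all time zones is $\Phi=500.5$.

## 5 MATHEMATICAL ANALYSIS

### 5.1 Analysis of Memory and Time Cost

Let $d=\lceil(W+N)/W\rceil$, which bounds the number of live Days in a segment. Concavity gives $\beta(i)\ge i\Delta/j$ for $i\le j$, so $\Phi\ge\Delta(N/W+1/2)$. Hence
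$$\Delta\le2\Phi,\qquad d\Delta\le4\Phi,\qquad W\le P\Delta\le2P\Phi. \tag{1}$$

**Theorem 1.** *The Striped sketch occupies at most $(1+8/k)\Phi L+O(k\lambda\Phi)$ bits. Besides hashing, an insertion takes $O(k^2L+k^3\lambda)$ arithmetic operations on $O(\lambda)$-bit values.*

**Proof.** Let $\mu(a)=\alpha(\min(a,W))$ for $1\le a\le W+N$, and let $\mu(a)=0$ otherwise. Then $\sum_a\mu(a)=W\Phi$, and $\mu$ has total variation $2\Delta$. A live Day of age $a$ has at most $\mu(a)+\Delta/k$ cells over all its buckets.

Fix $T$, and for real $y\in[0,W)$ let
$$f(y)=\sum_{i\in\mathbb Z}\mu(T-\lfloor y\rfloor-iW).$$
This function has mean $\Phi$ and total variation at most $2\Delta$. The value $f(lW/k)$ exceeds the mean of $f$ on $[lW/k,(l+1)W/k)$ by at most the variation on that interval. By (1), the total number of cells is therefore at most
$$\sum_{l=0}^{k-1}\big(f(lW/k)+d\Delta/k\big)\le k\Phi+2\Delta+d\Delta\le(k+8)\Phi.$$
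Each cell has at most $L/k+\lambda$ bits. The locators contain at most $2kdwK\le4kd\Delta\le16k\Phi$ residues of $O(\lambda)$ bits each. The layout depends only on $T$.

Finally, $\Delta/w\le6k^2\lambda$ gives $K\le12k^2\lambda$, and an insertion takes $O(kK\ell)$ operations. □

### 5.2 Analysis of the Accuracy

**Theorem 2.** *For fixed streams obeying the budget and a fixed $T$, the query fails with probability at most $\varepsilon$.*

**Proof.** Say that a field *overflows* if, for some $a\le W$, it receives more than $\operatorname{cap}(a)$ differences in the first $a$ ticks of its Day. This is impossible when $w=1$.

When $w>1$, the number received is binomial with mean at most $\alpha(a)/w\le\Delta/w$. By Bernstein's inequality, it exceeds $(\alpha(a)+\Delta/k)/w$ with probability at most $\exp(-\Delta/(3k^2w))\le e^{-\lambda}$. By (1), there are at most $kdwW\le8kP\Phi^2$ such events. So some live field overflows with probability at most $\varepsilon/2$.

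Fix a bucket assignment without overflow. Consider a field with $n$ differences, which arrive at Day ages $a_1\le\dots\le a_n$ with labels $z_1,\dots,z_n$. Then $h\le\operatorname{cap}(a_h)$ for every $h$. Signs vanish in characteristic two, so the first $n$ cells give a linear system for the stripes with matrix
$$A_{ih}=\begin{cases}z_h^{\,i}&\text{if } i\le\operatorname{cap}(a_h),\\0&\text{otherwise.}\end{cases}$$
All diagonal entries are present, and different permutations contribute different monomials to $\det A$. Thus $\det A\cdot\prod_{h<h'}(z_h-z_{h'})$ is a nonzero polynomial of degree $n^2$. By the Schwartz–Zippel lemma, it vanishes with probability at most $n^2/2^\lambda$. Summing over live fields gives at most $kd\Delta^2/2^\lambda\le\varepsilon/2$.

Suppose that none of these polynomials vanishes. Each field then has at most $K$ differences, with distinct tags, and its locator holds their first $2K$ signed power sums. These sums determine the tags and signs: two different solutions would give a dependency among at most $2K$ Vandermonde columns. This is ordinary syndrome decoding. The tags determine $A$, which is invertible, so the stripes are recovered.

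Two differences with the same tick and bucket share a field, so their labels differ. The stripes are therefore joined correctly. Every difference in the window lies in a live Day of every segment, so all its stripes are available. □

### 5.3 Analysis of an Arbitrary Sketch

Fix any sketch satisfying Definition 3. Put
$$B=\beta(1),\qquad L'=L-\lceil\log_2B\rceil,\qquad\gamma=1-\varepsilon-1/L',\qquad m=M/L'.$$
We may assume $(1-\varepsilon)L'>1$, since otherwise the lower bounds below are trivial.

Give Alice $B$ items at each tick. The item at *position* $(t,i)$ consists of the index $i$ and an independent uniform $L'$-bit string $X_{t,i}$. Let $V_t$ be the set of positions at tick $t$, and let $S_T$ be Alice's state at time $T$. A finite set of positions is *admissible* if withholding exactly those items from Bob obeys the budget.

For a finite set $E$ of positions, define
$$r_T(E)=H(S_T\mid X_{E^c},Z)/L',\qquad r_T(F\mid E)=r_T(E\cup F)-r_T(E).$$
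Thus $r_T(E)$ measures what the state says about the items in $E$ when all other items are known. We have $r_T(\emptyset)=0$ and $r_T\le m$.

**Lemma 1.** *Let $E$ and $F$ be disjoint sets of positions at ticks at most $T$.*

*(a) $r_T(F\mid E)$ is nonnegative and does not increase when $E$ is enlarged.*

*(b) $r_{T'}(F\mid E)\le r_T(F\mid E)$ for $T'\ge T$.*

*(c) If $E\cup F$ is admissible and $F$ lies in the window at time $T$, then $r_T(F\mid E)\ge\gamma|F|$.*

**Proof.** Write $Y=(X_{(E\cup F)^c},Z)$. By independence,
$$L'\,r_T(F\mid E)=I(S_T;X_F\mid Y)=|F|L'-H(X_F\mid S_T,Y).$$
Mutual information is nonnegative, and enlarging $E$ removes conditioning from the last entropy. This gives (a). The state $S_{T'}$ is a function of $(S_T,Y)$, which gives (b).

For (c), withhold $E\cup F$ from Bob. His state is a function of $Y$, so the referee recovers $X_F$ from $(S_T,Y)$ with error at most $\varepsilon$. For nonempty $F$, Fano's inequality bounds the last entropy by $1+\varepsilon|F|L'$. □

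We now average over time. A *pattern* is a finitely supported sequence $e=(e_0,e_1,\dots)$ with entries in $\{0,\dots,B\}$. It is *admissible* if any $j$ consecutive entries sum to at most $\beta(j)$. We write $\mathbf 1_z$ for the unit vector at $z$, and $De=(0,e_0,e_1,\dots)$ for the pattern aged by one period.

Order the positions of each tick independently and uniformly at random. For large $t$, let $E_t(e)$ contain the first $e_z$ positions of tick $t-zP$, for every $z$. An admissible pattern gives admissible sets. Define
$$R_t(e)=\mathbb E\,r_{t+N}(E_t(e)),\qquad p_t=r_{t+N}(V_{\le t}),\qquad c_t=r_{t+N}(V_t\mid V_{<t}).$$
These are countably many bounded sequences in $t$. By a diagonal argument, their Cesàro means all converge along a common subsequence. Call the limits $R(e)$, $p$ and $c$, and put $C=Pc\ge0$. Shifting $t$ by a constant does not change the limits.

**Lemma 2.** *The following properties hold.*

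*(i) Memory: $R(0)=0$, $R(e)\le p$, and $p+\nu C\le m$.*

*(ii) Diminishing returns: if $e\le e'$ entrywise and $e'_z<B$, then*
$$R(e+\mathbf 1_z)-R(e)\ \ge\ R(e'+\mathbf 1_z)-R(e')\ \ge\ 0.$$

*(iii) Recovery: if $e$ is admissible and $x\in\{0,\dots,e_0\}$, then $R(e)\ge R(e-x\mathbf 1_0)+\gamma x$.*

*(iv) Aging: $R(De)\ge R(e)-C$.*

**Proof.** (i) The first two claims follow from $r_T(\emptyset)=0$ and monotonicity. By the chain rule and Lemma 1(b),
$$m\ge r_{t+N}(V_{\le t+N})=p_t+\sum_{s=t+1}^{t+N}r_{t+N}(V_s\mid V_{<s})\ge p_t+\sum_{s=t+1}^{t+N}c_s.$$
Averaging gives $m\ge p+Nc=p+\nu C$.

(ii) Let $v$ be position number $e'_z+1$ in the order of tick $t-zP$. Given $E_t(e)$, it is uniform among the unused positions of that tick. The two differences are therefore the averages of $r_{t+N}(\{v\}\mid E_t(e))$ and $r_{t+N}(\{v\}\mid E_t(e'))$. Apply Lemma 1(a).

(iii) Tick $t$ is in the window at time $t+N$, so Lemma 1(c) applies.

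(iv) Let $E=E_t(e)$ and $T=t+P+N$. The set $E$ is also $E_{t+P}(De)$. By Lemma 1(b),
$$p_{t+P}-r_T(E)=r_T(V_{\le t}\setminus E\mid E)+\sum_{s=t+1}^{t+P}r_T(V_s\mid V_{<s})\le p_t-r_{t+N}(E)+\sum_{s=t+1}^{t+P}c_s.$$
Averaging gives $p-R(De)\le p-R(e)+C$. □

### 5.4 The Lower Bound for Token Buckets

We place one burst on top of a steady background of differences. The burst can leave memory only at a limited rate. By diminishing returns, a background item is remembered at least as well as a burst item of the same age. So the background must linger too.

**Theorem 3.** *For a token-bucket budget, every sliding reconciliation sketch has*
$$M\ge\Phi\cdot\big((1-\varepsilon)L'-1\big).$$

**Proof.** We show $m\ge\gamma\Phi$. For this budget,
$$\Phi=\sigma+\rho\nu+\min_{j\ge1}\Big(\frac{\sigma\nu}{j}+\frac{\rho(j+1)}2\Big). \tag{2}$$

Let $u_{i,J}$ be the pattern equal to $\rho$ at indices $i,\dots,J$ and zero elsewhere. Put
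$$Q_J=R(u_{0,J}),\qquad s_{i,J}=\frac{R(u_{i,J})-R(u_{i+1,J})}{\rho}\ge0,\qquad\kappa=C-\gamma\rho.$$
Then $Q_J=\rho\sum_{i=0}^Js_{i,J}$, and $Q_J$ increases to a finite limit $Q$.

Every pattern $u_{0,J}+\sigma\mathbf 1_i$ with $i\le J$ is admissible. By (iii), $R(u_{0,J}+\sigma\mathbf 1_0)\ge Q_J+\gamma\sigma$, so
$$p\ge Q+\gamma\sigma. \tag{3}$$

Start from $u_{0,J-i}+\sigma\mathbf 1_0$ and repeat the following step $i$ times: apply $D$, then add $\rho\mathbf 1_0$. By (iv) and (iii), each step lowers $R$ by at most $\kappa$. The result is $u_{0,J}+\sigma\mathbf 1_i$. By (ii), each of its $\sigma$ extra units adds at most $s_{i,J}$ to $Q_J$. Hence
$$Q_J+\sigma s_{i,J}\ \ge\ R(u_{0,J}+\sigma\mathbf 1_i)\ \ge\ Q_{J-i}+\gamma\sigma-i\kappa. \tag{4}$$

If $\sigma=0$, take $i=1$ and $J\to\infty$ to get $\kappa\ge0$. Also $p\ge Q_0\ge\gamma\rho$. Thus $m\ge\gamma\rho(1+\nu)=\gamma\Phi$.

Now let $\sigma>0$, and fix an integer $I\ge1$. Use (4) to bound $s_{i,J}$ for $i<I$, sum these bounds, and let $J\to\infty$. This gives
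$$Q\ge\gamma\rho I-\kappa\,\frac{\rho I(I-1)}{2\sigma}.$$
Together with (3) and (i),
$$m\ge\gamma(\sigma+\rho\nu+\rho I)+\kappa\Big(\nu-\frac{\rho I(I-1)}{2\sigma}\Big). \tag{5}$$

Choose $j\ge1$ with $j(j-1)\le2\sigma\nu/\rho\le j(j+1)$, and let $\omega=\sigma\nu/(\rho j)-(j-1)/2\in[0,1]$. Average (5) for $I=j$ and $I=j+1$ with weights $1-\omega$ and $\omega$. The coefficient of $\kappa$ cancels, and
$$m\ge\gamma\Big(\sigma+\rho\nu+\frac{\sigma\nu}j+\frac{\rho(j+1)}2\Big)\ge\gamma\Phi.\qquad\square$$

### 5.5 The Lower Bound for Concave Budgets

A general budget permits bursts on many time scales, so a single background no longer suffices. We use a nested family of flattened versions of the budget instead. Their entries need not be integers, and we reserve one difference per period for rounding.

Assume $\rho\ge2$. Let $\beta^-(x)=\beta(x)-x$. Its increments $b_z=\beta^-(z+1)-\beta^-(z)$ are nonincreasing positive integers.

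A finite nonempty set $U=\{x_1<\dots<x_h\}$ of positive integers defines the blocks $[0,x_1),[x_1,x_2),\dots,[x_{h-1},x_h)$. Let $b^U$ equal the average of $b$ on each block, and zero from $x_h$ on. Since $b$ is nonincreasing:

- $b^U$ is nonincreasing, and $b^U_{z-1}>b^U_z$ only if $z\in U$;
- $\sum_{z<x}b^U_z\le\beta^-(x)$ for all $x$, with equality for $x\in U$;
- $b^U_{z-1}\ge b_z$ for $z\in U$.

The next lemma is a Carathéodory-type decomposition.

**Lemma 3.** *Let $\eta\ge0$. Let $g$ be a nonnegative, nonincreasing, finitely supported sequence with $\sum_{z<x}g_z\le\eta\beta^-(x)$ for all $x$. Then $g$ is a finite sum $\sum_i\omega_ib^{U_i}$, where $U_1\supset U_2\supset\cdots$, all $\omega_i>0$, and $\sum_i\omega_i\le\eta$.*

**Proof.** Let $U=\{z\ge1:g_{z-1}>g_z\}$. We prove the claim, with all $U_i\subseteq U$, by induction on $|U|$. If $U$ is empty, then $g=0$.

Otherwise, the prefix sums of $g$ and of $\eta b^U$ are linear on each block and constant after $\max U$. The former are at most the latter at the points of $U$, and hence everywhere.

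Let $\omega$ be the largest number for which $g'=g-\omega b^U$ is nonincreasing. It is positive because $b^U$ drops only in $U$, and finite because $b^U$ drops at $\max U$. The sequence $g'$ has finite support, so it is nonnegative. Its drops form a proper subset of $U$.

The prefix sums of $g'$ are at most those of $(\eta-\omega)b^U$. This forces $\omega\le\eta$, and so they are at most $(\eta-\omega)\beta^-$. Apply the induction hypothesis to $g'$. □

**Theorem 4.** *For every concave budget, every sliding reconciliation sketch has*
$$M\ge(1-1/\rho)\,\Phi\cdot\big((1-\varepsilon)L'-1\big).$$

**Proof.** We may assume $\rho\ge2$. Define $\Phi^-$ like $\Phi$, with $\beta^-$ in place of $\beta$. Since $\beta(x)\ge\rho x$, we have $\Phi^-\ge(1-1/\rho)\Phi$. We show $m\ge\gamma\Phi^-$.

*Step 1: choose the patterns.* Let $g_z=\max\{0,\Phi^--\beta^-(z+1)\}$. This sequence has finite support, and
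$$g_0=\Phi^--b_0>0,\qquad0\le g_{z-1}-g_z\le b_z\quad(z\ge1). \tag{6}$$
If $g_{x-1}>0$, the definition of $\Phi^-$ gives
$$\sum_{z<x}g_z=x\Phi^--\sum_{i=1}^x\beta^-(i)\le\nu\beta^-(x).$$
The same bound holds for larger $x$, because $\beta^-$ increases. Lemma 3 now gives $g=\sum_i\omega_ib^{U_i}$ with $\sum_i\omega_i\le\nu$. The sets $U_i$ are nested, so $U_1$ has a linear order $\prec$ in which each $U_i$ is an initial segment.

*Step 2: bound $p$.* For $z\in U_1$, define
$$\varphi_z(x)=R\Big(x\mathbf 1_z+\sum_{y\prec z}b_y\mathbf 1_y\Big),\qquad s_z=\frac{\varphi_z(b_z)-\varphi_z(0)}{b_z}\ge0.$$
By (ii), $\varphi_z$ is concave on $\{0,\dots,B\}$. The pattern $b_0\mathbf 1_0+\sum_{z\in U_1}b_z\mathbf 1_z$ is admissible, since it is at most $b$ entrywise. Telescoping in the order $\prec$ and applying (iii) gives
$$p\ge\gamma b_0+\sum_{z\in U_1}b_zs_z. \tag{7}$$

*Step 3: bound $C$.* Fix $U=U_i$ and $\theta\in[0,1)$, and let $e_z=\lfloor b^U_z+\theta\rfloor$. This sequence is nonincreasing and finitely supported. Its prefix sums are at most $\beta^-(x)+x=\beta(x)$, so it is an admissible pattern. Let $\hat e=e-e_0\mathbf 1_0$. By (iii) and (iv),
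$$R(De)-R(\hat e)\ge\gamma e_0-C.$$

To pass from $\hat e$ to $De$, raise coordinate $z$ from $e_z$ to $e_{z-1}$ for each $z\in U$. Do this in the order $\prec$. When $z$ is raised, every $y\prec z$ belongs to $U$ and already has value $e_{y-1}\ge b_y$. By (ii), this step increases $R$ by at most
$$\varphi_z(e_{z-1})-\varphi_z(e_z)\le(e_{z-1}-e_z)\,s_z.$$
The last inequality uses the concavity of $\varphi_z$, together with $e_z\ge0$ and $e_{z-1}\ge b_z$.

Sum over $z\in U$ and average over uniform $\theta$, using $\mathbb E\,e_z=b^U_z$. We obtain
$$\gamma b^U_0-C\le\sum_{z\in U_1}(b^U_{z-1}-b^U_z)\,s_z. \tag{8}$$

*Step 4: combine.* Sum (8) over $U=U_i$ with weights $\omega_i$. Using $C\ge0$, then (6), then (7),
$$\gamma g_0-\nu C\le\sum_{z\in U_1}(g_{z-1}-g_z)s_z\le\sum_{z\in U_1}b_zs_z\le p-\gamma b_0.$$
Therefore $m\ge p+\nu C\ge\gamma(g_0+b_0)=\gamma\Phi^-$. □

The proofs of Theorems 3 and 4 remain valid if the referee is given Bob's entire stream and the positions of all missing items.

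### 5.6 The Optimal Memory

**Corollary 1.** *Consider a sequence of instances with $\varepsilon\to0$ and $L/\log(2P\Phi/\varepsilon)\to\infty$. Suppose that the budgets are token buckets, or that they are concave with $\rho\to\infty$. Then the minimum memory of a sliding reconciliation sketch is $(1+o(1))\Phi L$ bits.*

**Proof.** In Theorems 1 and 2, take $k=\big\lceil\sqrt{L/\log(2P\Phi/\varepsilon)}\,\big\rceil$. Then $k\to\infty$ and $k\lambda=o(L)$. For the lower bound, $B\le\Phi$ gives $L'=(1-o(1))L$. Apply Theorem 3 or Theorem 4. □

The lower bound also applies to the dimension of exact linear sketches, with no condition on word length.

**Corollary 2.** *Over any field, let a state $y_T$ of dimension $m$ evolve by $y_0=0$ and $y_T=A_Ty_{T-1}+G_Tv_T$. Here the matrices are fixed in advance, and each input $v_T$ has at least $\beta(1)$ coordinates. Suppose that, for every $T$ and every admissible set $E$ of positions, $y_T$ determines the window of every input supported in $E$, given $E$. Then $m\ge(1-1/\rho)\Phi$, and $m\ge\Phi$ for token buckets.*

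**Proof.** Use $B$ coordinates per tick as the positions. Let $r_T(E)$ be the rank of the columns indexed by $E$ in the map from inputs to $y_T$. Lemma 1(a) is submodularity of rank. Part (b) holds because later columns are the images of the earlier ones under a common linear map. Part (c) holds with $\gamma=1$, since a dependency among the columns of $E\cup F$ cannot involve $F$. The remaining arguments use only these properties and $r_T\le m$. □

## 6 COMPARISON WITH SYNCHRONOUS DAYS

This comparison is analytical, and we report no experiments. Call a scheme *synchronous* if it cuts time into Days of one length $W$ and keeps a separately decodable sketch for each Day that meets the window. We allow these sketches to grow.

Consider a time when the oldest live Day has age $W+N$. The live Days have together seen $W+N$ ticks. There are at least $(W+N)/W$ of them, and at least two. For a token bucket with $P=1$, a Day that has seen $a$ ticks needs capacity $\sigma+\rho a$. The total capacity is thus at least
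$$(\sigma/W+\rho)(W+N)\ge\sigma+\rho N+2\sqrt{\sigma\rho N}.$$
On the other hand, taking $j=\max\{1,\lceil\sqrt{2\sigma\nu/\rho}\,\rceil\}$ in (2) and using the AM–GM inequality gives
$$\rho/2\ \le\ \Phi-\big(\sigma+\rho\nu+\sqrt{2\sigma\rho\nu}\big)\ \le\ \rho.$$

**Table 2: Memory in items, in the regime of Corollary 1**

| Budget | Most differences in a window | Synchronous, at least | Optimum $\Phi$ |
|---|---|---|---|
| $\sigma+\rho a$ in any $a$ ticks | $\sigma+\rho(N+1)$ | $\sigma+\rho N+2\sqrt{\sigma\rho N}$ | $\sigma+\rho N+\sqrt{2\sigma\rho N}+O(\rho)$ |
| $n$ per window | $n$ | $2n$ | $(2-\frac1{N+1})\,n$ |
| $n$ per $P>N$ ticks | $n$ | $2n$ | $(1+N/P)\,n$ |

In the first row, the best Day has about $\sqrt{2\sigma N/\rho}$ ticks, and time zones reduce the square-root overhead by a factor of $\sqrt2$. In the second row, keeping a full sketch for each of two Days, as in the basic layout of [1], is essentially optimal for large $N$. In the third row, time zones save nearly half the memory when $P\gg N$.

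## 7 CONCLUSION

For long items and vanishing failure probability, time zones attain the optimal memory for reconciling two streams over a sliding window. This holds for every token bucket, and for concave budgets as the allowance per period grows. The optimum is the memory of one time zone, averaged over a Day and minimized over the length of the Day.

Three cases remain open: short items, for which the cost of locating differences is no longer negligible; general concave budgets with small $\rho$; and budgets not of the form in Definition 2.
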